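# The Worth of a Restart: Noise-Free Regret Exponents for the CASMOPOLITAN Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2021) bound the regret of CASMOPOLITAN over restarts. Their bound is exponential in the number $d$ of categorical variables, and they suggest that this may be unavoidable. We determine how far it can be improved for exact evaluations of an objective in the unit ball of their kernel's reproducing kernel Hilbert space, with a fixed number of categories and a fixed common lengthscale. Counted over iterations, the minimax total regret is $\exp(\Theta(d^{2/3}))$, even for randomised methods. Counted over restarts of between two and polynomially many evaluations, it stays $\exp(\Theta(d^{2/3}))$ for deterministic methods but falls to $\exp(\Theta(\sqrt d))$ for randomised ones. The original restart rule, run with an idealised local search of radius $o(d)$, does suffer $\exp(\Omega(d))$ regret. In mixed spaces with a Matérn-$\nu$ factor and more than $2\nu$ continuous variables, the long-run dependence on $d$ is a stretched exponential over iterations and at most polynomial over restarts.

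## 1. Introduction

Bayesian optimisation (BO) is widely used for expensive objectives with categorical or mixed inputs. CASMOPOLITAN (Wan et al., 2021) is a standard method for such problems. It runs a local search in a Hamming trust region and, when that search stalls, restarts from a point chosen by an auxiliary Gaussian process (GP).

Its guarantee has two unusual features. Regret is charged once per restart, so the other evaluations are free. Also, the bound involves the number of categorical configurations, which is exponential in the dimension. Wan et al. point out both features, and suspect that the second cannot be removed without strong assumptions.

We ask what the best possible dependence on the dimension is, and whether charging per restart changes it. We work with exact evaluations, as the restart data in their proofs do, and with objectives of bounded norm in the reproducing kernel Hilbert space (RKHS). In a categorical space the total regret over an infinite horizon can then be kept finite, and the question is how it grows with $d$. For a fixed number of categories and a fixed lengthscale, our contributions are as follows.

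- **Iterations.** Every method, however adaptive or randomised, has worst-case total regret $\exp(\Omega(d^{2/3}))$ when each evaluation is charged. Noise-free GP-UCB attains this exponent. This lower bound is our main result.
- **Restarts.** With between two and polynomially many evaluations per restart, the optimal exponent is $1/2$ for randomised methods. It remains $2/3$ for deterministic methods, where we also find the leading constant.
- **The original rule.** Under an idealised local search, training the auxiliary GP on local maxima costs exponential regret in categorical spaces, and linear regret for the mixed product kernel. In categorical spaces, adding the starting points to its data gives the deterministic optimum.
- **Mixed spaces.** With more than $2\nu$ continuous variables, the gap between iterations and restarts widens to a stretched exponential against a polynomial.

## 2. Related work

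**BO for categorical and mixed inputs.** CASMOPOLITAN combines trust regions (Eriksson et al., 2019), the mixed kernel of Ru et al. (2020) and GP-UCB (Srinivas et al., 2010). Its categorical kernel is a heat kernel, and equals a squared exponential kernel on one-hot encodings (Doumont et al., 2025). For noisy observations, Ma and Scarlett (2026) give a nearly tight regret lower bound for general kernels. Their argument relies on the noise and does not apply here.

**BO with exact evaluations.** Noise-free GP-UCB was analysed by Lyu et al. (2019). Iwazaki (2025) showed that its total regret is bounded for squared exponential and sufficiently smooth Matérn kernels. The dimension is a constant there, and the corresponding lower bound is $\Omega(1)$. Our Lemma B.2 is a variant of Iwazaki's variance bounds that tracks the dimension. The Matérn lower bounds of Bull (2011) and Li and Scarlett (2024) hide a bump of small support. The bumps we need are typically non-zero across the categorical space, so one exact value could reveal them. We know of no earlier determination of the growth of total noise-free regret with $d$ for this kernel.

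**Randomisation with exact information.** Krieg (2026) studies how much randomisation can reduce the final optimisation error on convex symmetric classes. Kunsch (2018) breaks the curse of dimensionality for uniform approximation using general linear measurements. Neither treats cumulative regret.

We borrow several tools. The trace bound in Lemma B.1 goes back to Osipenko and Parfenov (1995); see Kunsch (2018, Proposition 2.7). Our estimator is a discrete analogue of randomised indefinite integration (Heinrich and Milla, 2011), extended by the multilevel method (Heinrich, 2001). Using a Gaussian part of the input in place of noise follows Heinrich (1992) and Price and Woodruff (2013). Making informative actions expensive is a device from sparse linear bandits (Hao et al., 2020).

## 3. Noise-Free Regret for Categorical and Mixed Search Spaces

**Problem Statement.** Fix $n\ge2$ and $\ell>0$. Let $\mathcal H=\{0,\dots,n-1\}^d$, $N=n^d$ and $H=1+\log N$. The kernel is
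$$k_h(h,h')=\rho^{\operatorname{dist}(h,h')},\qquad \rho=e^{-\ell/d},$$
where $\operatorname{dist}$ is the Hamming distance. This is Eq. (1) of Wan et al. with all lengthscales equal to $\ell$, divided by $e^\ell$. Let $\mathcal F$ be the unit ball of its RKHS.

A *$b$-restart method* proceeds in restarts $i=1,2,\dots$. In each restart it evaluates $f$ exactly at up to $b$ points, chosen adaptively from the whole history. It then reports one of these points, $z_i^*$. Its regret is
$$R_I=\sum_{i=1}^I\big(\max f-f(z_i^*)\big).$$
For $b=1$ this is the usual regret over iterations. Let $\mathcal R_b^{\rm det}$ and $\mathcal R_b^{\rm ran}$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E R_\infty$ over deterministic and randomised methods respectively.

Computation is unrestricted. Asymptotic notation refers to $d\to\infty$. Constants $c,C>0$ may depend on the fixed kernel parameters, but not on $d$, $b$ or $I$.

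### 3.1 Categorical Search Space

**Kernel spectrum.** Put $q=(1-\rho)/n$. For one variable, the Gram matrix divided by $n$ has eigenvalue $1-(n-1)q$ once and eigenvalue $q$ with multiplicity $n-1$. Let $\omega_1\ge\dots\ge\omega_N$ be the eigenvalues of the full Gram matrix divided by $N$. They sum to one. For fixed $\alpha\in(0,1)$,
$$S(\alpha):=\sum_j\omega_j^\alpha=\big[(1-(n-1)q)^\alpha+(n-1)q^\alpha\big]^d=\exp\big((\kappa_\alpha+o(1))\,d^{1-\alpha}\big),\tag{1}$$
where $\kappa_\alpha=(n-1)(\ell/n)^\alpha$. Our results replace $N$ by powers of $S(1/3)$ and $S(1/2)$.

**The hard objective.** The lower bound over iterations uses a sum of three functions:

1. a penalty, which makes every evaluation outside a large set $A$ expensive;
2. a bump, which raises one unknown point of $A$ and vanishes on the rest of $A$;
3. a Gaussian mask, which blurs the traces that the bump leaves outside $A$.

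A method must then either search $A$ point by point or pay for many evaluations outside it. The penalty for an arbitrary set $A$ could have enormous norm. We avoid this by taking $A$ to be a product over about $\sqrt d$ blocks of variables.

**Using free evaluations.** Let $|y|$ be the number of non-zero entries of $y\in\mathcal H$. Write $y\preceq h$ if $y_j\in\{0,h_j\}$ for all $j$. Möbius inversion gives
$$f(h)=\sum_{y\preceq h}c_y,\qquad c_y=\sum_{y'\preceq y}(-1)^{|y|-|y'|}f(y').\tag{2}$$
There are $D_m=\binom dm(n-1)^m$ coefficients with $|y|=m$, and each costs $2^m$ evaluations.

Given a budget $t$, put $t_m=\lfloor t/(2\cdot4^m)\rfloor$. We estimate the order-$m$ part of (2) as follows.

- If $t_m\ge D_m$, compute it exactly.
- If $t_m=0$, estimate it by zero.
- Otherwise draw $y_1,\dots,y_{t_m}$ independently and uniformly from $\{|y|=m\}$, and use $\frac{D_m}{t_m}\sum_i c_{y_i}\mathbf 1[y_i\preceq h]$.

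The sum of these estimates is $\hat f_t$. It needs at most $\sum_m2^mt_m\le t$ evaluations.

> **Algorithm 1** (a randomised 2-restart method).
> Start with an arbitrary incumbent. For $s=0,1,2,\dots$:
> 1. Draw the points needed for $\hat f_{2^s}$.
> 2. Run $2^s$ restarts. In each, evaluate the incumbent and the next of these points, if any remain, and report the better one.
> 3. Replace the incumbent by a maximiser of $\hat f_{2^s}$.

**The original restart rule.** Wan et al. start restart $i$ at a maximiser of $\mu+\sqrt{\beta_i}\,\sigma$. Here $\mu$ and $\sigma$ come from a zero-mean auxiliary GP, whose noise variance we denote by $\sigma_0^2$. The local maximum found is added to the GP's data. If it is already there, a random point, which we take to be uniform, is added instead. We call this the *peak-trained rule*.

The *start-trained rule* uses $\beta_i=1$ and $\sigma_0=0$, and always includes the starting point in the data. It reports any point at least as good as the start. For $b=1$ it is noise-free GP-UCB.

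### 3.2 Extension to Mixed Search Spaces

Let $\mathcal X=[0,1]^{d_x}$ with $d_x$ fixed, and let $k_x$ be a fixed Matérn-$\nu$ kernel of unit variance. For fixed $\lambda\in(0,1]$, the mixed kernel is
$$k=\lambda k_hk_x+(1-\lambda)(k_h+k_x).$$
Total regret can now be infinite. We therefore write $\mathcal R_b(I)$ for the minimax value of $\mathbb E R_I$ over randomised $b$-restart methods and the unit ball of $k$.

### 3.3 Theoretical Analysis

We begin with deterministic methods (Theorem 3.1). We then treat randomised methods over iterations (Theorem 3.2) and over restarts (Theorem 3.3). The last two results concern the peak-trained rule (Theorem 3.4) and mixed spaces (Theorem 3.5). All proofs are in App. B.

**Theorem 3.1.** *For all $d$ and $b$,*
$$\frac1b\Big(\frac{S(1/3)}{2H}\Big)^{3/2}-1\;\le\;\mathcal R_b^{\rm det}\;\le\;C H\,S(1/3)^{3/2},$$
*and the start-trained rule attains the upper bound. In particular, if $\log b=o(d^{2/3})$, then*
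$$\mathcal R_b^{\rm det}=\exp\big((\tfrac32\kappa_{1/3}+o(1))\,d^{2/3}\big).$$

Randomisation does not lower the exponent $2/3$ when every evaluation is charged.

**Theorem 3.2.** *Over iterations,*
$$\exp\big((\kappa_{1/3}-o(1))\,d^{2/3}\big)\;\le\;\mathcal R_1^{\rm ran}\;\le\;\exp\big((\tfrac32\kappa_{1/3}+o(1))\,d^{2/3}\big).$$

One free evaluation per restart does lower it, and polynomially many more do not lower it further.

**Theorem 3.3.** *If $b\ge2$ and $\log b=o(\sqrt d)$, then*
$$\exp\big((\kappa_{1/2}-o(1))\sqrt d\big)\;\le\;\mathcal R_b^{\rm ran}\;\le\;C\sqrt d\,\exp\big(\sqrt{32n^3\ell d}\big),$$
*and Algorithm 1 attains the upper bound.*

To analyse the peak-trained rule we must specify its local search. We place no limit on the number of evaluations this search uses.

**Assumption 3.1.** For some integer $1\le L\le d/2-1$, the local search makes strictly improving moves, each changing at most $L$ categorical variables, until no such move exists. In addition, one of the following holds.

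- (a) $\sigma_0=0$, and the search never changes a variable on which $f$ does not depend.
- (b) $\sigma_0\ge0$ is arbitrary, and the search ends by redrawing all such variables uniformly at random.

In a categorical space with $L=1$, the condition on the search in (a) is automatic.

**Theorem 3.4.** *Run the peak-trained rule under Assumption 3.1, with any $\beta_i>0$ and any given first start.*

1. *In case (a), some $f\in\mathcal F$ has $R_\infty\ge c\,d^{-4}n^{d-2L-2}$, and every $f\in\mathcal F$ has $\mathbb ER_\infty\le2NH$. For $L=o(d)$ the worst-case regret is thus $N^{1+o(1)}$.*
2. *In case (b), some $f\in\mathcal F$ has $\mathbb ER_\infty\ge c\,d^{-4}n^{d/2-L-1}$.*
3. *In the mixed space with $\lambda=1$, in either case, some $f$ in the unit ball has $R_I\ge c\,d^{-4}I$ for all $I$, almost surely.*

**Theorem 3.5.** *In the mixed space, let $p=\nu/d_x$ and $\alpha=1/(1+2p)$.*

1. *Suppose $d_x>\nu$. As $I\to\infty$ with $d$ fixed, the lower and upper limits of $\mathcal R_1(I)/I^{1-p}$ lie between $c\,(S(\alpha)/H)^{1/(2\alpha)}$ and $C\,S(\alpha)^{1/(2\alpha)}$. Both limits are therefore*
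$$\exp\Big(\big(\tfrac{\kappa_\alpha}{2\alpha}+o(1)\big)\,d^{\,2\nu/(2\nu+d_x)}\Big).$$
2. *Suppose $d_x>2\nu$. Then $\mathcal R_2(I)\le C\,d^{\,p}I^{1-p}$ for all $d$ and $I$.*

For the Matérn-5/2 kernel used by CASMOPOLITAN, both parts apply once $d_x\ge6$.

**Discussion.** Our lower bounds hold on the RKHS ball, so they also hold on any larger class. This includes the objectives that only agree with a member of the ball at their local maxima, a relaxation that Wan et al. consider. Our upper bounds need $f$ itself to lie in the ball.

Theorem 3.4 also exposes a gap in the original analysis. That analysis bounds the posterior variances at the *starting* points by the information gain, while the GP is trained on the *end* points. Part 3 shows that sublinear regret does not follow from the property of local search used there, namely that it returns a local maximum no worse than its start. We make no claim about the released implementation, whose trust regions start large and whose steps are inexact.

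Some limitations remain. Theorems 3.2 and 3.3 determine the power of $d$ but not its coefficient. All results need exact values, and the hard instances have very small gaps that accumulate over long horizons. We do not treat objectives sampled from the GP prior.

## 4. Conclusion and Future Work

For exact evaluations on the unit ball of the categorical CASMOPOLITAN kernel, exponential regret is avoidable but stretched-exponential regret is not. The optimal exponent is $2/3$. It falls to $1/2$ when a method both randomises and is charged only per restart. It remains open whether randomisation improves the constant $\frac32\kappa_{1/3}$ over iterations, and what the constant over restarts is.

# Appendix

## A. Primer on RKHS Interpolation

We write $\|\cdot\|$ for RKHS norms and $|\cdot|$ for Euclidean norms.

**Interpolation.** Given exact values on a finite set $E$, the posterior standard deviation $\sigma(z\mid E)$ is the norm of the component of $k(z,\cdot)$ orthogonal to $\{k(e,\cdot):e\in E\}$. That component vanishes on $E$ and equals $\sigma^2(z\mid E)$ at $z$. Moreover,
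$$|f(z)-\mu(z\mid E)|\le\|f\|\,\sigma(z\mid E),\qquad \det[k(z_s,z_t)]_{s,t\le m}=\prod_{t\le m}\sigma^2(z_t\mid z_1,\dots,z_{t-1}).$$
If $k(z,z)=1$ for all $z$, then $\|f\|_\infty\le\|f\|$.

**Comparison and products** (Aronszajn, 1950). For kernels or matrices, $k\preceq k'$ means that $k'-k$ is positive semi-definite. We have $k\preceq Ck'$ if and only if $\|f\|_{k'}^2\le C\|f\|_k^2$ for all $f$. The RKHS of a product of kernels on separate variables is the tensor product of the factors' spaces.

**The categorical kernel.** We have $k_h(h,h')=\sum_j\omega_j\chi_j(h)\overline{\chi_j(h')}$, where the $\chi_j$ are the characters of $\mathbb Z_n^d$.

For one variable, the constant function $1$ has squared norm $(1-(n-1)q)^{-1}\le\rho^{-1}$. For $B$ variables, the Gram matrix has least eigenvalue $(1-\rho)^B$, so an indicator function has squared norm at most $n^B(1-\rho)^{-B}=q^{-B}$. Hence any indicator $\phi$ on $\mathcal H$ that depends on at most $B$ variables satisfies
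$$\|\phi\|^2\le e^{\ell}q^{-B}.\tag{3}$$

**The Matérn kernel** (Wendland, 2005, Chapter 10). The RKHS of $k_x$ is the Sobolev space $W_2^s(\mathcal X)$ with $s=\nu+d_x/2$, with an equivalent norm.

## B. Proofs

### B.1 Three Lemmas

The first lemma also holds on any block of variables, with the same $\rho$ and with that block's eigenvalues and sum $S(\alpha)$.

**Lemma B.1.** *For each $\alpha\in(0,1)$ there are an integer $m\ge1$ and an eigenvalue $\omega$ with $m\omega^\alpha\ge S(\alpha)/(2H)$ and $m\omega\le1$, such that the following hold.*

1. *For every set $E$ with $|E|<m$, some $h$ has $\sigma^2(h\mid E)\ge m\omega$.*
2. *There are a set $A$ of $m$ points and functions $(\psi_a)_{a\in A}$ with $\psi_a(a')=\mathbf 1[a=a']$ for $a'\in A$ and $\|\psi_a\|^2\le1/(m\omega)$.*

**Proof.** Since $S(\alpha)=\sum_j(j\omega_j^\alpha)/j$, some $j$ has $j\omega_j^\alpha\ge S(\alpha)/H$. Take $m=\lceil j/2\rceil$ and $\omega=\omega_j$. Then $m\omega\le j\omega_j\le1$.

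The average of $k_h(h,\cdot)\otimes k_h(h,\cdot)$ over $h$ is an operator with eigenvalues $\omega_i$. A projection of rank less than $m$ captures at most $\omega_1+\dots+\omega_{m-1}$ of its trace. So the average of $\sigma^2(h\mid E)$ is at least $\omega_m+\dots+\omega_j\ge m\omega$. This proves part 1.

Let $A$ maximise the Gram determinant among sets of size $m$. Exchanging $a\in A$ for another point cannot increase the determinant. Therefore
$$\sigma^2(a\mid A\setminus\{a\})=\max_h\sigma^2(h\mid A\setminus\{a\})\ge m\omega .$$
Let $\psi_a$ be the corresponding orthogonal component of $k_h(a,\cdot)$, divided by this variance. ∎

**Lemma B.2.** *Let $\alpha\in(0,1)$. Suppose $k\preceq\sum_{j\ge1}w_j\chi_j\otimes\overline{\chi_j}$, where $|\chi_j|\equiv1$ and $0\le w_j\le(\Lambda/j)^{1/\alpha}$. For any sequence $(z_t)$, the $m$-th largest of the numbers $\sigma(z_t\mid z_1,\dots,z_{t-1})$ is at most $C_\alpha\sqrt m\,(\Lambda/m)^{1/(2\alpha)}$.*

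**Proof.** Suppose $m$ of these numbers are at least $s$, and let $K$ be the Gram matrix of the corresponding points. Conditioning on fewer points increases variance, so $s^{2m}\le\det K$.

The determinant is monotone under $\preceq$. By the Cauchy–Binet formula and Hadamard's inequality, for every $x>0$,
$$\det K\le m^m\sum_{|J|=m}\prod_{j\in J}w_j\le m^mx^{-m}\prod_j(1+xw_j).$$
Take $x=(m/\Lambda)^{1/\alpha}$. The logarithm of the last product is then at most
$$\sum_{j\ge1}\log\big(1+(m/j)^{1/\alpha}\big)\le m\int_0^\infty\log(1+y^{-1/\alpha})\,dy .$$
The integral is finite because $\alpha<1$. Taking $2m$-th roots proves the claim. ∎

**Lemma B.3.** *A randomised procedure adaptively makes a bounded number of exact linear measurements of $\theta\in\mathbb R^M$. Let $P$ be the orthogonal projection onto the span of its measurement vectors. For a unit vector $v$ and $\delta>0$, let $E_v=\{|Pv|^2>\delta\}$. Then for $r>0$,*
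$$\Pr_{\theta\sim\mathcal N(rv,\mathrm{Id})}(E_v)\le\Pr_{\theta\sim\mathcal N(0,\mathrm{Id})}(E_v)+\tfrac12r\sqrt\delta .$$

**Proof.** Condition on the internal randomness. Orthonormalise the measurement vectors as they are chosen, discarding any that lie in the span of earlier ones. This gives vectors $v_1,v_2,\dots$, each determined by earlier observations. Given the past, $\langle\theta,v_t\rangle$ is $\mathcal N(0,1)$ under the centred law and $\mathcal N(r\langle v,v_t\rangle,1)$ under the shifted law.

Halt the procedure when it has chosen, but not yet observed, a measurement that would make $\sum_t\langle v,v_t\rangle^2$ exceed $\delta$. The event $E_v$ occurs exactly when the procedure is halted in this way, so it is determined by the halted transcript. By the chain rule, the Kullback–Leibler divergence between the two laws of that transcript is at most $r^2\delta/2$. Pinsker's inequality completes the proof. ∎

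### B.2 Proof of Theorem 3.1

**Upper bound.** Let $z_i$ be the $i$-th start of the start-trained rule. Since $|f-\mu|\le\sigma$ everywhere,
$$\max f\le\mu(z_i)+\sigma(z_i)\le f(z_i)+2\sigma(z_i).$$
The data include all earlier starts, so
$$R_I\le2\sum_{i\le I}\sigma(z_i\mid z_1,\dots,z_{i-1}).\tag{4}$$
We have $j\omega_j^{1/3}\le S(1/3)$ for all $j$. By Lemma B.2, the $m$-th largest term of the sum is at most $C\,S(1/3)^{3/2}/m$. At most $N$ terms are non-zero, and summing them gives the bound.

**Lower bound.** Take $m$ and $\omega$ from Lemma B.1 with $\alpha=1/3$. Run a deterministic method on the zero function for $I=\lfloor(m-1)/b\rfloor\ge m/b-1$ restarts. It evaluates fewer than $m$ points.

By Lemma B.1(1), some $f$ of norm one vanishes at all these points and has maximum at least $\sqrt{m\omega}$. The method behaves identically on $f$ during these restarts. Hence
$$R_I\ge\Big(\frac mb-1\Big)\sqrt{m\omega}\ge\frac{(m\omega^{1/3})^{3/2}}b-1\ge\frac1b\Big(\frac{S(1/3)}{2H}\Big)^{3/2}-1 .$$
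The asymptotic statement follows from (1). ∎

### B.3 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1. For the lower bound, write $S=S(1/3)$ and let $d$ be large.

**Step 1: the set $A$.** Split the variables into $g=\lceil\sqrt d\rceil$ non-empty blocks, each of size at most $g$. Apply Lemma B.1 with $\alpha=1/3$ to block $v$, obtaining $m_v$, $\omega^{(v)}$ and a set $A_v$. Define
$$A=\prod_vA_v,\qquad M=|A|=\prod_vm_v,\qquad w=\prod_vm_v\omega^{(v)}\le1,\qquad Q=(M^2w)^{1/3}.$$
Tensor products of the block functions give $(\psi_a)_{a\in A}$ with $\psi_a(a')=\mathbf 1[a=a']$ on $A$ and $\|\psi_a\|^2\le1/w$.

The sum $S$ is multiplicative over blocks, and $g\log(2H)=O(\sqrt d\log d)=o(\log S)$. Therefore
$$Q=\prod_vm_v\,(\omega^{(v)})^{1/3}\ge\frac S{(2H)^g}=S^{1-o(1)},\qquad M\ge Q^{3/2}.\tag{5}$$

**Step 2: the penalty.** Let
$$f_0(h)=-\Delta\sum_{v}\mathbf 1[\text{block }v\text{ of }h\text{ is not in }A_v],\qquad\Delta=\frac{q^{g/2}e^{-\ell/2}}{4g}.$$
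Then $f_0=0$ on $A$ and $f_0\le-\Delta$ elsewhere. By (3), $\|f_0\|\le1/4$. Also $\log(1/\Delta)=O(\sqrt d\log d)$, so $\Delta=S^{-o(1)}$.

**Step 3: the random objective.** Set
$$\eta=\frac\Delta{44},\qquad\tau=\eta\sqrt{\frac wM},\qquad r=\sqrt{\frac M{250\,Q}},\qquad\delta=\frac{10\,Q}M .$$
By (5), $\delta<1$. Draw $u$ uniformly from $A$ and, independently, a standard Gaussian vector $\xi\in\mathbb R^A$. With $e_u$ the $u$-th coordinate vector, put
$$\theta=\xi+re_u,\qquad f=f_0+\tau\sum_{a\in A}\theta_a\psi_a .$$

Let $G$ be the event that
$$\Big\|\tau\sum_a\xi_a\psi_a\Big\|\le10\eta\qquad\text{and}\qquad\max_a|\xi_a|\le r/4 .$$
The norm on the left has second moment at most $\tau^2M/w=\eta^2$, so the first condition fails with probability at most $0.01$. The second fails with probability at most $2Ne^{-r^2/32}$. This is $o(1)$, because $r^2\ge\sqrt Q/250$ by (5).

On $G$ we have three facts.

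- Since $\|\tau r\psi_u\|\le\eta r/\sqrt M\le\eta$, we get $\|f-f_0\|\le11\eta=\Delta/4$. In particular $f\in\mathcal F$.
- Since $\|f-f_0\|_\infty\le\Delta/4$, every point outside $A$ has regret at least $\Delta/2$.
- Every $a\in A\setminus\{u\}$ has regret at least $\tau(r+\xi_u-\xi_a)\ge\tau r/2$.

As $\tau r\le\eta\le\Delta$, every point other than $u$ has regret at least $\tau r/2$ on $G$.

**Step 4: the point $u$ stays hidden.** Fix a method with $b=1$. Truncate it after $T=\lfloor M/10\rfloor$ evaluations, or just before its number of evaluations outside $A$ would exceed $Q$, whichever comes first.

Evaluating $f$ at $h$ is equivalent to measuring $\theta$ against the vector $(\psi_a(h))_{a\in A}$. For $h\in A$, this vector is $e_h$. Let $A'$ be the set of points of $A$ evaluated in the truncated run, and let $P$ be the projection of Lemma B.3. On every run,
$$\sum_{a\in A}|Pe_a|^2=\operatorname{rank}P\le|A'|+Q .$$
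Each $a\in A'$ contributes one to this sum, so the remaining terms total at most $Q$. Thus at most $T+Q/\delta\le M/5$ points $a$ satisfy $|Pe_a|^2>\delta$.

Under the centred law $\theta=\xi$, the run is independent of $u$. Applying Lemma B.3 to each $e_u$ and averaging gives, under the law of Step 3,
$$\Pr\big(|Pe_u|^2>\delta\big)\le\tfrac15+\tfrac12r\sqrt\delta=0.3 .$$
Evaluating $u$ would make $|Pe_u|^2=1>\delta$. So with probability at least $0.6$, the event $G$ holds and the truncated run never evaluates $u$.

**Step 5: the regret.** On this event there are two cases.

*Case 1: the run was truncated early.* The full run then makes more than $Q$ evaluations outside $A$, so $R_\infty\ge\Delta Q/2$.

*Case 2: the run made $T$ evaluations.* None of them was at $u$. Using $M^2w=Q^3$,
$$R_\infty\ge\frac{T\tau r}2\ge\frac{\eta}{40}\sqrt{\frac{M^2w}{250\,Q}}=\frac{\eta\,Q}{40\sqrt{250}} .$$

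The event $G$ depends only on $\xi$, and it implies $f\in\mathcal F$. Hence
$$\sup_{f\in\mathcal F}\mathbb ER_\infty\ge\mathbb E[R_\infty\mathbf 1_G]\ge c\,\Delta Q\ge S^{1-o(1)} .$$
Equation (1) finishes the proof. ∎

### B.4 Proof of Theorem 3.3

#### B.4.1 Lower bound

Group the characters by their number of non-trivial factors. This gives $d+1$ translation-invariant eigenspaces. One of them has dimension $D$ and eigenvalue $\omega$ with
$$D\sqrt\omega\ge S(1/2)/(d+1).$$
In particular $D\ge e^{c\sqrt d}$ for large $d$.

Let $\varphi_1,\dots,\varphi_D$ be a real basis of this eigenspace, orthonormal under the uniform measure. Put $v_h=D^{-1/2}(\varphi_i(h))_{i\le D}$. Translation invariance gives $|v_h|=1$, and the average of $v_hv_h^{\mathsf T}$ over $h$ is $\mathrm{Id}/D$.

Draw $u$ uniformly from $\mathcal H$ and an independent standard Gaussian vector $\xi\in\mathbb R^D$. Set
$$\theta=\xi+d\,v_u,\qquad f(h)=\tau\langle\theta,v_h\rangle,\qquad\tau=\sqrt\omega/11 .$$
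Then $\|f\|=|\theta|/(11\sqrt D)$. Let $G$ be the event that $|\xi|\le10\sqrt D$ and $\max_h|\langle\xi,v_h\rangle|\le d/8$. It has probability at least $0.99-2Ne^{-d^2/128}$. It implies $f\in\mathcal F$, since $d\le\sqrt D$.

Let $\delta=1/(25d^2)$, and consider the first $I=\lfloor\delta D/(10b)\rfloor$ restarts. Because $\log b=o(\sqrt d)$, we have $I\ge\delta D/(20b)$ for large $d$. The projection $P$ has rank at most $bI$. Under the centred law it is independent of $u$, so $\mathbb E|Pv_u|^2\le bI/D\le\delta/10$. Markov's inequality and Lemma B.3 then give, under the shifted law,
$$\Pr\big(|Pv_u|^2>\delta\big)\le0.1+0.1 .$$

Suppose that $G$ holds and $|Pv_u|^2\le\delta$. Every reported point $h$ was evaluated, so $|\langle v_h,v_u\rangle|\le\sqrt\delta\le1/4$. Therefore
$$f(u)-f(h)\ge\tau\big(\tfrac34d-\tfrac14d\big)=\tau d/2 .$$
This happens with probability at least $1/2$. Averaging as in App. B.3,
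$$\mathcal R_b^{\rm ran}\ge\frac{I\tau d}4\ge\frac{c\,D\sqrt\omega}{b\,d}\ge S(1/2)^{1-o(1)} .\qquad∎$$

#### B.4.2 Upper bound

**Lemma B.4.** *Let $a=8n^2\ell$. For every function $f$ on $\mathcal H$ and every integer $t\ge1$,*
$$\big(\mathbb E\|f-\hat f_t\|_\infty^2\big)^{1/2}\le C\|f\|\sqrt{\frac dt}\sum_{m:\;2\cdot4^mD_m>t}\sqrt{\frac{a^m}{m!}}\;\le\;C'\|f\|\sqrt{\frac dt}.$$

**Proof.** We first bound the coefficients in (2). For one variable, write $k_s$ for the kernel section at category $s$. Put $\Gamma_0=k_0$ and $\Gamma_s=k_s-k_0$ for $s\ge1$. For real $x_0,\dots,x_{n-1}$,
$$\Big\|\sum_sx_s\Gamma_s\Big\|^2=\rho x_0^2+(1-\rho)\Big[\Big(x_0-\sum_{s\ge1}x_s\Big)^2+\sum_{s\ge1}x_s^2\Big]\le\Big(1+\frac\ell d\Big)x_0^2+\frac{2n\ell}d\sum_{s\ge1}x_s^2 .$$
Here we used $1-\rho\le\ell/d$ and the Cauchy–Schwarz inequality.

Now $c_y=\langle f,\Gamma_y\rangle$, where $\Gamma_y=\bigotimes_j\Gamma_{y_j}$. Tensoring the last inequality shows that the Gram matrix of the $\Gamma_y$ is dominated by the diagonal matrix with entries $e^\ell(2n\ell/d)^{|y|}$. Hence $\sum_{|y|=m}c_y^2\le e^\ell(2n\ell/d)^m\|f\|^2$. Since $D_m\le(nd)^m/m!$,
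$$V_m:=D_m\sum_{|y|=m}c_y^2\le e^\ell\,\frac{(2n^2\ell)^m}{m!}\,\|f\|^2 .$$

Let $\mathrm{err}_m$ be the uniform error in the order-$m$ part. It is zero when $t\ge2\cdot4^mD_m$. Otherwise there are two cases.

*Case 1: $t_m=0$.* By Cauchy–Schwarz, $\mathrm{err}_m^2\le V_m\le2\cdot4^mV_m/t$.

*Case 2: $t_m\ge1$.* Then $t_m\ge t/4^{m+1}$. Let $\varepsilon_i$ be independent random signs. Symmetrisation, followed by the sub-Gaussian maximal inequality over $N$ points, gives
$$\mathbb E\,\mathrm{err}_m^2\le\frac{4D_m^2}{t_m^2}\,\mathbb E\max_h\Big(\sum_i\varepsilon_ic_{y_i}\mathbf 1[y_i\preceq h]\Big)^2\le\frac{CH D_m^2}{t_m^2}\,\mathbb E\sum_ic_{y_i}^2=\frac{CHV_m}{t_m}.$$

In both cases $\mathbb E\,\mathrm{err}_m^2\le C\,d\,a^m\|f\|^2/(m!\,t)$. Summing over $m$ by Minkowski's inequality gives the first bound. The second holds because the full series converges. ∎

In Algorithm 1, epoch $0$ has regret at most $2$. Each of the $2^{s+1}$ restarts in epoch $s+1$ has regret at most $2\|f-\hat f_{2^s}\|_\infty$. By Lemma B.4,
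$$\mathbb ER_\infty\le2+C\sqrt d\sum_m\sqrt{\frac{a^m}{m!}}\sum_{s:\;2^s<2\cdot4^mD_m}2^{s/2}\le2+C\sqrt d\sum_m\sqrt{\frac{(4a)^mD_m}{m!}} .$$
The last sum is at most $\sum_m(4and)^{m/2}/m!=\exp\big(\sqrt{32n^3\ell d}\big)$. ∎

### B.5 Proof of Theorem 3.4

**The objective.** Let $r=L+1$. Relabel the categories so that the first start is zero in variables $1,\dots,2r$. This does not change the kernel. Let $s$ be the fraction of non-zero entries among variables $1,\dots,r$. Let $t$ be the fraction of zero entries among variables $r+1,\dots,2r$. Define
$$F=t-s-1+2st-10r^2\,st(1-st).$$
There are three kinds of point.

- On the *corridor* $\{st=0\}$, we have $F=t-s-1\in[-2,0]$. Within the corridor, $F=0$ only on the *trap* $\{s=0,\,t=1\}$, where the first $2r$ variables are all zero.
- On $\{st=1\}$, we have $F=1$. This set is at distance at least $r>L$ from the corridor.
- Elsewhere $r^{-2}\le st\le1-r^{-1}$. Thus $st(1-st)\ge1/(2r^2)$ and $F\le-3$.

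An improving move from the corridor therefore stays in the corridor. Each corridor point outside the trap has a better neighbour: decrease $s$ if $s>0$, and otherwise increase $t$. So every local search that starts in the corridor ends in the trap.

Expanding $F$ writes it as a combination of indicators of at most four variables, with absolute coefficients summing to at most $5+20r^2$. By (3), $\|F\|\le Cd^4$. The same bound holds in the mixed space, because constants belong to the RKHS of $k_x$. We take $f=c\,d^{-4}F$, with $c$ small enough that $\|f\|\le1$. Each restart that ends in the trap costs $c\,d^{-4}$.

**The starts.** Write $z=(h_R,y)$, where $h_R$ holds the first $2r$ variables and $y$ holds all others, including any continuous ones. Suppose the data are non-empty and lie in the trap. All observed values are then zero, so $\mu\equiv0$. The kernel is a product, so
$$\sigma^2(z)=1-\rho^{2|h_R|}\,v(y),\qquad v(y)=\mathbf k(y)^{\mathsf T}(K+\sigma_0^2\mathrm{Id})^{-1}\mathbf k(y)>0 .$$
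Here $K$ is the Gram matrix of the data, and $\mathbf k(y)$ is the positive vector of covariances between $(0,y)$ and the data.

Every maximiser of the upper confidence bound thus has $|h_R|=2r$ and minimises $v$. It has $t=0$, so it lies in the corridor. By induction, all restarts end in the trap as long as no end point is repeated.

**No early repetition.** Let $Y=n^{d-2r}$.

In case (a), $v(y)=1$ at values of $y$ already in the data. Elsewhere $v(y)<1$, because the kernel is strictly positive definite. So the start has a new $y$ whenever one exists, and the search preserves it. In the categorical space, the first $Y$ restarts therefore end in the trap. In the mixed space, all restarts do.

In case (b), the final values of $y$ are independent and uniform. In the categorical space, the first $\lfloor\sqrt Y\rfloor$ of them are distinct with probability at least $1/2$. In the mixed space, all are distinct almost surely. This proves the three lower bounds.

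**The upper bound in case (a).** When the data contain $m$ distinct points, the next restart adds a new one with probability at least $1-m/N$. All points are therefore known after at most $NH$ restarts in expectation. From then on, each start is a global maximiser. Each earlier restart costs at most $2$. ∎

### B.6 Proof of Theorem 3.5

The constant function has bounded norm for both $k_h$ and $k_x$, so $1\preceq Ck_h$ and $1\preceq Ck_x$. It follows that $\lambda k_hk_x\preceq k\preceq Ck_hk_x$. Minimax regret is proportional to the radius of the ball, so we may take $k=k_hk_x$. Put $s=\nu+d_x/2$, and note that $2s/d_x=1/\alpha=1+2p$.

**Part 1, upper bound.** Functions in $W_2^s(\mathcal X)$ extend boundedly to 2-periodic Sobolev functions. Therefore
$$k_x\preceq C\sum_{\zeta\in\mathbb Z^{d_x}}(1+|\zeta|^2)^{-s}e^{i\pi\zeta\cdot(x-x')} .$$
The $j$-th largest weight in this sum is at most $Cj^{-1/\alpha}$. After multiplying by the eigenvalues of $k_h$, the number of weights that are at least $y$ is at most $\sum_i(C\omega_i/y)^\alpha=C^\alpha S(\alpha)y^{-\alpha}$. So Lemma B.2 applies with $\Lambda=CS(\alpha)$. By (4), noise-free GP-UCB has
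$$R_I\le C\,S(\alpha)^{1/(2\alpha)}\sum_{m\le I}m^{-p}\le C\,S(\alpha)^{1/(2\alpha)}I^{1-p}.$$

**Part 1, lower bound.** Take $m$, $\omega$, $A$ and $\psi_a$ from Lemma B.1. Let $f_0=-\Delta\mathbf 1[h\notin A]$, where $\Delta>0$ is independent of $I$ and small enough that $\|f_0\|\le1/2$.

For large $I$, divide $\mathcal X$ into $J$ congruent cubes, with $8I/m\le J\le CI/m$. Rescaling a fixed smooth bump gives functions $g_j$ of height one, each supported in the interior of cube $j$, with $\|g_j\|\le CJ^p$. For a small enough constant $c$, the functions
$$f_{u,j}(h,x)=f_0(h)+\epsilon\,\psi_u(h)g_j(x),\qquad\epsilon=c\sqrt{m\omega}\,J^{-p},$$
lie in the unit ball and have maximum at least $\epsilon$.

Run any method for $I$ iterations on $f_0$. If it makes more than $J/8$ evaluations with $h\notin A$ in expectation, its expected regret is at least $\Delta I/m$.

Suppose instead that it makes at most $J/8$, and choose $(u,j)$ uniformly. An evaluation with $h\in A$ distinguishes $f_{u,j}$ from $f_0$ for at most one pair $(u,j)$. Any other evaluation does so for at most $m$ pairs. The two runs therefore coincide with probability at least $1-I/(mJ)-1/8\ge3/4$. When they coincide, all observed values are at most zero. So some $f_{u,j}$ has expected regret at least
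$$\tfrac34\epsilon I\ge c\,(m\omega^\alpha)^{1/(2\alpha)}I^{1-p}\ge c\,(S(\alpha)/H)^{1/(2\alpha)}I^{1-p}.$$
For large $I$, the linear bound $\Delta I/m$ exceeds the right-hand side, so this estimate holds in both cases.

**Part 2.** Partition $\mathcal X$ into $M_l=2^{ld_x}$ dyadic cubes. Let $\Pi_l$ interpolate on each cube by a polynomial of degree less than $\lceil s\rceil$, using a scaled copy of a fixed unisolvent set of interior nodes. Set $\Pi_{-1}=0$.

The Bramble–Hilbert lemma (for fractional $s$, see Dupont and Scott, 1980), Sobolev embedding and scaling give, for the cubes $U$ of level $l$,
$$\sup_U|g-\Pi_lg|\le CM_l^{-p}\,|g|_{W_2^s(U)},\qquad\sum_U|g|^2_{W_2^s(U)}\le C\|g\|^2,\tag{6}$$
where $|g|_{W_2^s(U)}$ is the Sobolev seminorm.

For each node $x$ of level $l$, define a function on $\mathcal H$ by
$$\phi_{l,x}(h)=f(h,x)-\big(\Pi_{l-1}f(h,\cdot)\big)(x).$$
Each value of $\phi_{l,x}$ costs $O(1)$ evaluations of $f$. The function $(\Pi_l-\Pi_{l-1})f$ is the level-$l$ interpolant of these values. Interpolation magnifies uniform errors in the nodal values by at most a constant.

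Write $f=\sum_i\varphi_i\otimes g_i$, where the $\varphi_i$ are an orthonormal basis of the RKHS of $k_h$. Then $\sum_i\|g_i\|^2\le1$. Apply (6) at level $l-1$ to each $g_i$, or use $\|g_i\|_\infty\le\|g_i\|$ when $l=0$. This gives
$$\sum_x\|\phi_{l,x}\|^2\le CM_l^{-2p}.$$

Fix a top level $K$. For $l\le K$, estimate each $\phi_{l,x}$ by Lemma B.4 with budget
$$n_l=\big\lceil d\,(M_K/M_l)^{p+1/2}\big\rceil .$$
Since $p<1/2$, the total number of evaluations is at most $C\sum_lM_ln_l\le C\,dM_K$.

At each level, bound the largest nodal error by the square root of the sum of squared nodal errors. The resulting estimator $\tilde f$ satisfies
$$\mathbb E\|f-\tilde f\|_\infty\le CM_K^{-p}+C\sum_{l\le K}M_l^{-p}\sqrt{d/n_l}\le CM_K^{-p}\Big(1+\sum_{l\le K}(M_l/M_K)^{1/4-p/2}\Big)\le CM_K^{-p}.$$

So $t$ evaluations give expected uniform error at most $C(d/t)^p$. When $t$ is too small to afford level $0$, the zero estimator meets this bound.

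Use this estimator in Algorithm 1, choosing each incumbent within $(d/t)^p$ of the estimator's supremum. Epoch $j$ then has expected regret at most $C\,2^j(d/2^j)^p$. Summing over the epochs that begin by restart $I$ gives $\mathbb ER_I\le C\,d^{\,p}I^{1-p}$. ∎
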